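# Choosing Rank-One Measurements to Remove Spurious Minima From Noiseless ℓ₁ State Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Zhu, Giannakis, and Sun recombine the readings on each line of a power grid into rank-one measurements, and minimize their ℓ₁ misfit. The same readings determine a whole sphere of rank-one measurements, and this paper asks which of them should be fitted. We assume exact readings of all (nonzero) voltage magnitudes, and of the active and reactive flows on lines that connect all buses. If every line uses the same finite set of measurements, rich enough to determine its readings, then some grid has a spurious local minimum. If the misfit is instead averaged uniformly over the sphere, with each voltage scaled by its measured magnitude, then no such grid or state has one. This requires no lifting and no constraint, and the averaged loss has a closed form. With clipping and Gaussian dither, the stochastic prox-linear solver reaches expected loss ε from any start. The number of steps is a polynomial, of high degree, in the grid size and 1/ε.**

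***Index Terms*—Least-absolute-value estimator, Möbius transformation, optimization landscape, phase retrieval, proximal-linear algorithm.**

## I. Introduction

Power system state estimation (PSSE) recovers the complex bus voltages of a grid from quadratic readings. It is usually solved by local search, which can stop at a wrong state even when the readings are exact [2].

Wang *et al.* [1] observed that adding a multiple of a squared voltage magnitude to a line flow produces an intensity $|\mathbf h^{\mathcal H}\mathbf v|^2$. They fit these rank-one measurements with the ℓ₁ loss. They also prove exact recovery from a nearby start, under a stability condition.

Their transformation is one among many. Once both magnitudes and both flows of a line are known, so is $|\mathbf h^{\mathcal H}\mathbf v|^2$ for *every* $\mathbf h$ supported on that line. Different choices of $\mathbf h$ use the same data but give different losses. Can the choice be made so that no grid has a spurious local minimum?

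### A. Related Work

Global guarantees for PSSE mostly avoid the nonconvex landscape, through conic relaxation [3] or spectral methods [4].

The closest landscape theorem valid on all connected graphs is due to McRae and Boumal [5], following [6]. Noiseless least-squares (LS) phase synchronization has no spurious minima once every phase is relaxed to a unit vector in $\mathbb C^2$. Without relaxation, it has them on cycles. They can also be removed by fixing the magnitudes and reshaping the coupling according to the network size [7], [8].

For ℓ₁ losses, Fattahi and Sojoudi [9] treat rank-one completion on general graphs with a real nonnegative factor. Davis *et al.* [10] analyze the population loss of phase retrieval with dense real Gaussian vectors. None of these results covers unconstrained complex unknowns on a sparse graph.

On the algorithmic side, saddle-escape theorems for nonsmooth losses assume an active manifold [11] or a locally smooth Moreau envelope [12].

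### B. This Paper

Under the metering assumptions of Section II, we prove three results.

1. A set of measurements that determines the readings of a line can work on all grids only if it favors no phase. Finite sets therefore fail, and so does the loss of [1] (Section III).
2. The uniform average over all rank-one measurements has no spurious local minimum in $\mathbb C^N$ (Section IV). It needs no extra variables, sign constraints, fixed magnitudes, or tuning to the network size.
3. A clipped and dithered version of the stochastic solver of [1] minimizes this loss from any start in polynomial time. No active manifold is assumed (Section V).

As in [5], the noiseless state can also be read off along a spanning tree. Our results concern the loss and local search on it. For inexact flows we prove only an approximate statement (Corollary 1). No simulations are reported.

*Notation:* Vectors and matrices are boldface, $^{\mathcal H}$ is the conjugate transpose, and $j^2=-1$. The symbol $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ may change between occurrences.

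## II. System Modeling and Problem Formulation

### A. System Modeling

A grid has $N\ge2$ buses with nonzero voltages $\mathbf v\in\mathbb C^N$, and every $|v_n|$ is measured. On each line $e=(n,n')$ of a set $\mathcal L$, the complex flow

$$P_{nn'}+jQ_{nn'}=(\bar y^s_{nn'}+\bar y_{nn'})|v_n|^2-\bar y_{nn'}v_n\bar v_{n'}\tag{1}$$

is measured as well. The admittances are known, and $y_{nn'}\neq0$. We assume that $\mathcal L$ connects all buses, and we ignore the other lines. Readings are exact except in Corollary 1.

Write $\mathbf v_e:=(v_n,v_{n'})$. By (1), the matrix $\mathbf v_e\mathbf v_e^{\mathcal H}$ is a known linear function of four readings. So is

$$\check z_e(\mathbf h):=|\mathbf h^{\mathcal H}\mathbf v_e|^2\quad\text{for every }\mathbf h\in\mathbb C^2.$$

We divide each $v_n$, and its estimate $x_n$, by the measured $|v_n|$. Thus **$|v_n|=1$ from now on**. In the original units, $\mathbf h$ stands for $(h_1/|v_n|,\,h_2/|v_{n'}|)$.

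### B. Rank-One Designs

A *design* is a nonzero finite measure $\nu$ on the unit sphere of $\mathbb C^2$. For Hermitian $2\times2$ matrices, put $\|\boldsymbol\Delta\|_\nu:=\int|\mathbf h^{\mathcal H}\boldsymbol\Delta\mathbf h|\,d\nu$. Given weights $\lambda_n\ge0$ and $w_e>0$, the loss is

$$\ell(\mathbf x):=\sum_n\lambda_n\big||x_n|^2-1\big|+\sum_{e\in\mathcal L}w_e\|\boldsymbol\Delta_e\|_\nu,\qquad \boldsymbol\Delta_e:=\mathbf x_e\mathbf x_e^{\mathcal H}-\mathbf v_e\mathbf v_e^{\mathcal H}.\tag{2}$$

Each line term is the ℓ₁ misfit between $|\mathbf h^{\mathcal H}\mathbf x_e|^2$ and $\check z_e(\mathbf h)$. A local minimizer of $\ell$ on $\mathbb C^N$ is *spurious* unless it equals $e^{j\psi}\mathbf v$ for some real $\psi$.

A design is *complete* if $\|\cdot\|_\nu$ is a norm. It is *isotropic* if

$$\Gamma(\varphi):=\left\|\begin{bmatrix}0&e^{j\varphi}\\e^{-j\varphi}&0\end{bmatrix}\right\|_\nu$$

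does not depend on $\varphi$. The *uniform design* is the uniform probability measure on the sphere.

It is convenient to use the relative voltages $u_n:=x_n/v_n$. On a line with relative voltages $u,u'$, define

$$\begin{gathered}p:=1-|u|^2,\quad q:=1-|u'|^2,\quad T:=p+q,\\ d:=|u-u'|^2,\quad m:=(p-q)^2,\quad D:=\sqrt{T^2+4d}.\end{gathered}$$

Then $\boldsymbol\Delta_e$ has trace $-T$, determinant $-d$, and eigenvalues $(-T\pm D)/2$. Under the uniform design, $|h_1|^2$ is uniform on $[0,1]$ in every orthonormal basis. Hence $\mathbf h^{\mathcal H}\boldsymbol\Delta_e\mathbf h$ is uniformly distributed between the two eigenvalues.

## III. Necessity of Isotropy

***Theorem 1:*** Let $\nu$ be complete but not isotropic. There are a connected grid with exactly one cycle and a state $\mathbf v$ such that (2), with $w_e=1$ and any $\lambda_n\ge0$, has a spurious local minimizer. A complete design with finite support is never isotropic, and for such a design one can take $\mathbf v=\mathbf 1$.

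The proof is in Appendix A.

*Remark 1 (The original loss):* Appendix A gives the same conclusion for the loss [1, eq. (34)] itself, at $\mathbf v=\mathbf 1$. The lines there are identical and have no shunts, with nonzero conductance and susceptance.

*Remark 2 (The exponent matters):* Suppose the absolute residuals are raised to a power $\gamma>1$, as in LS. Then every complete design fails on a long ring with unit line weights and $\mathbf v=\mathbf 1$. Indeed, for some $c$ independent of $N$, the bound $\ell\le c$ forces $|x_n\bar x_{n+1}-1|\le1/2$ on each line. The winding number is therefore locally constant on the compact set $\{\ell\le c\}$. The vector $x_n=e^{2\pi jn/N}$ winds once and has loss $O(N^{1-\gamma})<c$. Minimizing over its winding class gives a spurious local minimizer.

Theorem 1 has a converse for bounded densities and heavy bus weights.

***Proposition 1:*** Let $\nu$ be isotropic, with a bounded density relative to the uniform design. There is a $\lambda_0$, depending only on $\nu$, such that (2) has no spurious local minimizer if $\lambda_n\ge\lambda_0W_n$ for all $n$, where $W_n:=\sum_{e\ni n}w_e$.

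*Proof:* Let $\mathbf x$ be a local minimizer. As functions of $x_n$, the line terms have slope at most $CW_n\|\mathbf x\|_\infty$. If $|x_n|\ne1$, the bus term has slope $2\lambda_n|x_n|$. For large $\lambda_0$, every bus therefore has $|x_n|=1$ or $|x_n|\le\|\mathbf x\|_\infty/2$. In particular, $\|\mathbf x\|_\infty\le1$.

Suppose $|x_n|\le1/2$. Each incident line has $D\ge3/4$, so $\nu\{|\mathbf h^{\mathcal H}\boldsymbol\Delta_e\mathbf h|\le t\}\le Ct$. Use the identity $|a+b|+|a-b|-2|a|=2(|b|-|a|)_+$ for real $a,b$. It shows that the second difference of $\ell$ at $x_n\pm t$ is at most $(CW_n-2\lambda_n)t^2<0$ for small $t$, a contradiction.

Thus all $|x_n|=1$, and on this set $\ell=\Gamma\sum_ew_e|u_n-u_{n'}|$. As in the cut argument of [8], rotate the buses with $u_n=u_1$ together. Each line leaving this group contributes a strictly concave function of the small rotation angle. Hence no line leaves it. ∎

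## IV. The Uniform Design

For the uniform design no bus weights are needed.

***Theorem 2:*** Let $\nu$ be the uniform design. For every connected grid, every state, and all weights $\lambda_n\ge0$ and $w_e>0$, the only local minimizers of (2) on $\mathbb C^N$ are the vectors $e^{j\psi}\mathbf v$.

### A. Closed Form

Averaging the absolute value between the eigenvalues of $\boldsymbol\Delta_e$ gives

$$\|\boldsymbol\Delta_e\|_\nu=\tfrac12\phi(T,d),\qquad \phi(T,d):=\frac{T^2+2d}{D},\qquad \frac D2\le\phi\le D,\tag{3}$$

with $\phi=0$ when $D=0$. This is a complex counterpart of the spectral formula in [10]. For $D>0$, the function $\phi$ is smooth, and

$$\phi_T=\frac{T(T^2+6d)}{D^3},\qquad \phi_d=\frac{4d}{D^3},\qquad \phi_{TT}=\frac{24d^2}{D^5}.\tag{4}$$

The reduction to phases in Proposition 1 is not available here. For example, let all $\lambda_n=0$. A point with unit magnitudes and $d>0$ on every line is then not even stationary, because shrinking it lowers $\ell$.

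### B. An Averaged Descent Direction

We use two maps, each applied to all the $u_n$ at once:

$$\Phi_a(u):=\frac{u+a}{1+\bar au},\qquad R_r(u):=u+r^2(1-|u|^2)u.$$

Both preserve the unit circle, so they keep every exactly fitted bus and line exact. Averaging a second variation over conformal fields is an idea of Lawson and Simons [13]. Related random directions are used in [5], and Möbius maps are familiar in oscillator networks [14]. The additional map $R_r$ is what handles free magnitudes.

For a function $f$ that is smooth near $\mathbf u$, define $\Lambda f$ and $\Xi f$ by

$$\operatorname*{mean}_{|a|=r}f(\Phi_a\mathbf u)=f+r^2\Lambda f+O(r^3),\qquad f(R_r\mathbf u)=f+r^2\,\Xi f+O(r^3).$$

***Lemma 1:*** For all $u,u'\in\mathbb C$ with $D>0$,

$$\Lambda\phi+\Xi\phi\le-\frac{T^2}{D}-\frac{d^3}{D^3}<0.\tag{5}$$

If moreover $|u|,|u'|\le1$, then

$$\Lambda\phi\le-D^3/40.\tag{6}$$

*Proof:* Let $\kappa:=(1-|a|^2)/|1+\bar au|^2$, and define $\kappa'$ likewise from $u'$. The map $\Phi_a$ sends $(p,q,d)$ to $(\kappa p,\kappa'q,\kappa\kappa'd)$. On the circle $|a|=r$, up to $O(r^3)$, the means of $\kappa-1$, $\kappa'-1$, and $(\kappa-\kappa')^2$ are $-pr^2$, $-qr^2$, and $2dr^2$.

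The function $F(\kappa,\kappa'):=\phi(\kappa p+\kappa'q,\kappa\kappa'd)$ is homogeneous of degree one. Its quadratic Taylor term at $(1,1)$ is therefore a multiple of $(\kappa-\kappa')^2$. Evaluating along $(1+t,1-t)$ shows that the multiple is $(m\phi_{TT}-2d\phi_d)/8$. The first derivatives of $F$ are $p\phi_T+d\phi_d$ and $q\phi_T+d\phi_d$. Since $p^2+q^2=(T^2+m)/2$,

$$\Lambda\phi=-\tfrac12(T^2+m)\phi_T-\left(T+\tfrac d2\right)d\,\phi_d+\tfrac14dm\,\phi_{TT}.\tag{7}$$

To leading order, $R_r$ changes $p$ by $-2r^2p(1-p)$. It changes $d$ by $r^2[p(d+q-p)+q(d+p-q)]$. Thus

$$\Xi\phi=(T^2+m-2T)\phi_T+(Td-m)\phi_d.\tag{8}$$

Put $Q:=-D^3(\Lambda\phi+\Xi\phi)$. Equations (4), (7), and (8) give

$$Q=T^2\left(2-\tfrac T2\right)(T^2+6d)+2d^3-\tfrac12mT^3+md\left(4-3T-\frac{6d^2}{D^2}\right).$$

Let $s:=|u+u'|^2=4-2T-d$. We have $T\le2$ and $D^2\ge4d$. Also $m\le ds$, because $q-p=\Re[(u-u')\overline{(u+u')}]$. The first two facts yield

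$$Q\ge T^4+6dT^2+2d^3-\tfrac12mT^3+md\left(\tfrac32s-2\right).$$

Two terms can be negative.

- If $T>0$, then $mT/2\le dsT/2\le d(2-T)T\le d$. So in all cases $\frac12mT^3\le dT^2$.
- The last term is negative only if $s<4/3$, that is, $2T+d>8/3$. It is then at least $d^2s(\frac32s-2)\ge-\frac23d^2$. If $d\ge2/3$, this is at least $-d^3$. Otherwise $T>1$, and it is at least $-dT^2$.

Hence $Q\ge T^4+4dT^2+d^3=T^2D^2+d^3$, which is (5).

If $|u|,|u'|\le1$, then $0\le m\le T\le2$. From (4), (7), and $D^2\ge4d$,

$$-D^3\Lambda\phi\ge\tfrac12T^5+3dT^3+\tfrac52d^2T+2d^3.$$

Since $D^6\le2T^5+24dT^3+96d^2T+64d^3$, inequality (6) follows. ∎

*Proof of Theorem 2:* Suppose $\mathbf x$ is not of the form $e^{j\psi}\mathbf v$. By connectivity, some line has $D>0$. Replace $\mathbf u$ by $\Phi_a(R_r\mathbf u)$, and average $\ell$ over $|a|=r$.

Terms of $\ell$ that vanish at $\mathbf x$ remain zero. Every other term is smooth near $\mathbf x$, so its mean changes by $r^2(\Lambda+\Xi)$ applied to it, plus $O(r^3)$. For a bus term, $(\Lambda+\Xi)|p|=-|p|(2-p)\le0$. For a line term, the coefficient is negative by (5).

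The mean is thus below $\ell(\mathbf x)$ for all small $r>0$, so $\mathbf x$ is not a local minimizer. ∎

### C. A Margin Independent of the Grid

From here on the design is uniform, $\lambda_n=0$, and $w_e=1/M$ with $M:=|\mathcal L|$. Let $\mathcal D:=\{\|\mathbf x\|_\infty\le1\}$. On $\mathcal D$, each function $|\mathbf h^{\mathcal H}\mathbf x_e|^2$ is 4-Lipschitz in the maximum norm. So is $\ell$, and $\ell\le2$.

In the interior of $\mathcal D$ every line has $T>0$, so $\ell$ is smooth there. By (3), (6), and Jensen's inequality,

$$\Lambda\ell\le-\ell^3/10\quad\text{in the interior of }\mathcal D.\tag{9}$$

***Corollary 1:*** Let $\mathbf x\in\mathcal D$ and $0<r\le1$. Put $\mathcal B:=\{\mathbf x'\in\mathcal D:\|\mathbf x'-\mathbf x\|_\infty\le r\}$.

(a) Some $\mathbf x'\in\mathcal B$ satisfies $\ell(\mathbf x')\le\ell(\mathbf x)-r^2\ell(\mathbf x)^3/320$.

(b) Suppose the magnitudes are exact, but flow errors shift the computed $v_n\bar v_{n'}$ by arbitrary $\varepsilon_e\in\mathbb C$. If $\mathbf x$ minimizes the resulting loss $\hat\ell$ over $\mathcal B$, then

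$$\ell(\mathbf x)^3\le\frac{640}{r^2M}\sum_e\min\{|\varepsilon_e|,4r\}.$$

*Proof:* For (a), by continuity we may take $\mathbf x$ in the interior. Let $f(a):=\ell(\Phi_a\mathbf u)$. The map $\Phi_b\circ\Phi_a$ is a rotation of $\Phi_{\Phi_a(b)}$, and $\ell$ is invariant under rotations. Hence

$$\tfrac14\nabla^2f(a)=(1-|a|^2)^{-2}\Lambda\ell(\Phi_a\mathbf u)\le-f(a)^3/10.$$

Let $f_*$ be the minimum of $f$ on $|a|\le r/2$. Then $f+f_*^3|a|^2/10$ is superharmonic there, so $f(0)\ge f_*+r^2f_*^3/40$. This gives the claimed decrease if $f_*\ge f(0)/2$. Otherwise the decrease exceeds $f(0)/2$, which suffices because $\ell\le2$. Finally, $|\Phi_a(u)-u|=|a-\bar au\Phi_a(u)|\le r$.

For (b), the function $t\mapsto|t-b|-|t|$ is 2-Lipschitz and bounded by $|b|$. So $\hat\ell-\ell$ changes by at most $\frac2M\sum_e\min\{|\varepsilon_e|,4r\}$ between $\mathbf x$ and $\mathbf x'$. Now apply (a). ∎

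## V. Global Convergence of a Stochastic Prox-Linear Solver

The stochastic solver of [1] processes one measurement at a time, so it can draw a fresh $\mathbf h$ at every step. We add clipping and dither. Let $\Pi$ clip each coordinate to the unit disk.

**Algorithm 1: Dithered Prox-Linear Solver With the Uniform Design**

1. **Input** any initial vector, step size $\mu$, dither level $\sigma$, and number of rounds $K$. Clip the initial vector to obtain $\mathbf x_0$.
2. **For** $k=0,\dots,K-1$, set $\mathbf x:=\mathbf x_k$ and perform Steps 3 and 4.
3. **Repeat** $M$ times: draw a line $e$ and a unit vector $\mathbf h$ uniformly, put $\mathbf g:=2(\mathbf h^{\mathcal H}\mathbf x_e)\mathbf h$, and replace $\mathbf x_e$ by $\Pi(\mathbf x_e+\mathbf s)$, where $\mathbf s$ minimizes
$$\Big||\mathbf h^{\mathcal H}\mathbf x_e|^2-\check z_e(\mathbf h)+\Re(\mathbf g^{\mathcal H}\mathbf s)\Big|+\frac{\|\mathbf s\|^2}{2\mu}.$$
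4. **Set** $\mathbf y_{k+1}:=\mathbf x+\sigma\boldsymbol\xi$ and $\mathbf x_{k+1}:=\Pi\mathbf y_{k+1}$, with $\boldsymbol\xi$ a fresh standard Gaussian vector in $\mathbb R^{2N}\cong\mathbb C^N$.
5. **Return** the iterate $\hat{\mathbf x}$ of smallest loss.

Step 3 has the closed form [1, eq. (40)], and the loss is evaluated by (3). A round therefore costs $O(M)$ operations.

***Theorem 3:*** There are absolute constants $c_0,C_0>0$ with the following property. Given $0<\epsilon\le1$, set

$$\vartheta:=\frac{\epsilon^3}{320N^2},\qquad\eta:=\frac{c_0\epsilon^{24}}{N^{12}},\qquad\mu:=\frac\eta M,\qquad\sigma^2:=2\eta\vartheta,$$

and take $K\ge C_0N^{15}\epsilon^{-30}$. With exact readings, for every connected grid, state, and initial vector,

$$\mathbb E\,\ell(\hat{\mathbf x})\le2\epsilon,\qquad \mathbb E\min_\psi\|\hat{\mathbf x}-e^{j\psi}\mathbf v\|_\infty\le12M\epsilon.$$

The proof is in Appendices B and C. It tracks the law of the iterates in Wasserstein distance, as Durmus *et al.* [15] do for convex losses. Here (9) takes the place of convexity. Vector fields were used to certify escape from saddles in [16].

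*Remark 3 (Rate):* The exponents have not been optimized, and the parameters are not meant for practice. The theorem rules out exponentially long trapping, for every topology and every start.

## VI. Conclusion

The choice of rank-one measurements decides whether noiseless ℓ₁ state estimation from magnitudes and complex flows has spurious minima. Every complete finite design has them on some grid, while the uniform design has none on any connected grid. Practical convergence rates, and lines on which only one flow is metered, remain open.

## Appendix

### A. Proof of Theorem 1

Suppose a line has unit magnitudes, with $v_n\bar v_{n'}=e^{j\theta}$ and $x_n\bar x_{n'}=e^{j(\theta+\delta)}$. Its cost is

$$g_\theta(\delta)=2\sin(\delta/2)\,\Gamma\big(\theta+(\delta+\pi)/2\big),\qquad0\le\delta\le2\pi.$$

*Step 1: Some $g_\theta$ with $\theta\in2\pi\mathbb Q$ is not concave.* Otherwise all $g_\theta$ are concave, by continuity. Since $g_\theta(0)=0$, the ratio $g_\theta(\delta)/\delta$ is then nonincreasing. This gives $\Gamma(\varphi+t)\le\Gamma(\varphi)\,t/\sin t$ for all $\varphi$ and all $0<t<\pi$. Apply this $k$ times with $t=\alpha/k$, and let $k\to\infty$. We get $\Gamma(\varphi+\alpha)\le\Gamma(\varphi)$ for all $\alpha>0$. Being periodic, $\Gamma$ is constant, a contradiction.

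If $\nu$ has finite support, then

$$g_0(\delta)=\sum_ic_i|\cos(\delta+\varphi_i)-\cos\varphi_i|,\qquad c_i>0.$$

The sum runs over the atoms with $h_1h_2\neq0$, and $\varphi_i=\arg(\bar h_1h_2)$. Completeness forces some $\varphi_i\notin\pi\mathbb Z$. That term has a convex kink at $\delta\equiv-2\varphi_i\not\equiv0\pmod{2\pi}$, and no term has a concave kink. So $g_0$ is not concave, $\nu$ is not isotropic, and we can take $\theta=0$.

*Step 2: A ring.* By Step 1, there are $0<a<b<2\pi$ such that $g_\theta$ minus its chord on $[a,b]$ has a negative minimum. Call this difference $\tilde g$, and let its minimum $-\omega$ be attained at $\delta_0\in(a,b)$.

By Dirichlet's approximation theorem, there are integers $L\ge3$ and $k$ with $L\theta\in2\pi\mathbb Z$ and $|L\delta_0-2\pi k|$ as small as we wish. Take a ring of $L$ buses with $v_n\bar v_{n+1}=e^{j\theta}$. Minimize $\sum_ng_\theta(\delta_n)$ over $[a,b]^L$ subject to $\sum_n\delta_n=2\pi k$. This is equivalent to minimizing $\sum_n\tilde g(\delta_n)$.

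The feasible point with $L-1$ coordinates equal to $\delta_0$ has value below $-(L-1)\omega$. Any point with a coordinate equal to $a$ or $b$ has value at least $-(L-1)\omega$. The minimizer is therefore interior. It defines a vector $\mathbf x^*\neq e^{j\psi}\mathbf v$ that locally minimizes the ring cost among vectors with unit magnitudes.

*Step 3: Free magnitudes.* Attach $J$ leaves to each ring bus, each as the second bus of its line. Copy the values of $\mathbf v$ and $\mathbf x^*$ from the ring bus to its leaves. By completeness, each pendant line at bus $n$ costs at least $c\big||x_n|^2-1\big|$.

Near $\mathbf x^*$, normalizing the ring magnitudes changes the ring cost by at most $C\sum_n\big||x_n|^2-1\big|$, summed over the ring. Bus terms are nonnegative and vanish at $\mathbf x^*$. So $\mathbf x^*$ is a local minimizer of $\ell$ once $J\ge C/c$. ∎

*Proof of Remark 1:* Up to a positive factor, the loss of [1] is (2) with $\lambda_n=w_e=1$ and two atoms. Completeness was used twice above.

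For Step 1, the off-diagonal entries of the two measurement matrices are nonzero real multiples of $y$ and $jy$, where $y$ is the line admittance. They are not real, so the kink exists.

For Step 3, each transformed measurement is, up to sign, a flow plus a multiple of $|x_{n'}|^2$. A pendant line and the bus term of its leaf thus cost at least $c\big(|x_n||x_n-x_{n'}|+\big||x_{n'}|^2-1\big|\big)$. Near $\mathbf x^*$, this is at least $c\big||x_n|^2-1\big|$. ∎

### B. Supporting Results

Algorithm 1 is invariant in law under rotations of the individual coordinates, so assume $\mathbf v=\mathbf 1$. Let $W$ be the 2-Wasserstein distance. For a law $\beta$ with density $\rho$, put

$$\operatorname{Ent}(\beta):=\int\rho\log\rho,\qquad\mathcal F(\beta):=\int\ell\,d\beta+\vartheta\operatorname{Ent}(\beta).$$

***Lemma 2 ([15, Lemma 5]):*** Let $\alpha,\beta$ have finite second moments, with $\operatorname{Ent}(\beta)<\infty$. Let $\alpha'$ be the convolution of $\alpha$ with the centered Gaussian of covariance $\sigma^2\mathbf I$. Then

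$$W^2(\alpha',\beta)\le W^2(\alpha,\beta)+\sigma^2\left[\operatorname{Ent}(\beta)-\operatorname{Ent}(\alpha')\right].$$

***Lemma 3:*** Let $\beta_0$ be a law of finite entropy on the interior of $\mathcal D$, with $\int\ell\,d\beta_0\ge\epsilon$. There is a law $\beta$ of finite entropy on $\mathcal D$ such that

$$\mathcal F(\beta)+3W^2(\beta_0,\beta)\le\mathcal F(\beta_0)-\zeta,\qquad\zeta:=\frac{\vartheta\epsilon^3}{1920N}.$$

*Proof:* Let $B_1$ and $B_2$ be the vector fields with coordinates $1-x_n^2$ and $j(1+x_n^2)$. Their flows are $\Phi_{\tanh t}$ and $\Phi_{j\tanh t}$, so $B_1^2\ell+B_2^2\ell=4\Lambda\ell$.

Put $G:=B_1\ell+jB_2\ell$ and $Z:=(B_1\ell)B_1+(B_2\ell)B_2$, so that $Z_n=G-\bar Gx_n^2$. Then $Z\ell=|G|^2$ and $\|Z\|^2\le4N|G|^2$. By (9),

$$\operatorname{div}Z=4\Lambda\ell-4\Re\Big(\bar G\sum_nx_n\Big)\le-\tfrac25\ell^3+4N|G|.\tag{10}$$

Both $G$ and $\operatorname{div}Z$ are bounded, by (4), (7), and the Lipschitz property of $\ell$. Along $\pm Z$, the derivative of $1-|x_n|^2$ has modulus at most $2|G|(1-|x_n|^2)$. The flow of $-Z$ thus consists of diffeomorphisms of the interior of $\mathcal D$.

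Let $\beta$ be the image of $\beta_0$ under this flow at time $t_0:=1/(48N)$. The mean loss decreases by $A:=\mathbb E\int_0^{t_0}|G|^2dt$, so it stays at least $\epsilon-A$ throughout. By Cauchy–Schwarz, $3W^2(\beta_0,\beta)\le12Nt_0A=A/4$. By change of variables, the entropy changes by $\mathbb E\int_0^{t_0}\operatorname{div}Z\,dt$.

Apply (10), Jensen's inequality, and $4N\vartheta|G|\le|G|^2/2+8N^2\vartheta^2$. This gives

$$\mathcal F(\beta)+3W^2(\beta_0,\beta)-\mathcal F(\beta_0)\le-\frac A4-\frac25\vartheta t_0(\epsilon-A)_+^3+8N^2\vartheta^2t_0.$$

Whether $A\le\epsilon/2$ or $A>\epsilon/2$, the first two terms sum to at most $-\vartheta t_0\epsilon^3/20$. The last term equals $\vartheta t_0\epsilon^3/40=\zeta$. ∎

### C. Proof of Theorem 3

For $k\ge1$, let $\alpha_k$ be the law of $\mathbf y_k$, and set $F_k:=\mathbb E\ell(\mathbf x_k)+\vartheta\operatorname{Ent}(\alpha_k)$. Take $c_0\le1$, so that $\eta\le1/N$ and $\sigma\le\sqrt\eta/(12N)$. In Steps 1–3, the constants $C$ are absolute and do not depend on $c_0$.

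*Step 1: Comparison with a fixed law.* We use the standard one-step estimate for model-based methods [17]. Let $\mathbf x,\mathbf b\in\mathcal D$. Let $f$ be the sampled absolute residual, and $f_{\mathbf x}$ its model in Step 3 of the algorithm. The model is convex and $\sqrt8$-Lipschitz, agrees with $f$ at $\mathbf x$, and satisfies $f_{\mathbf x}(\mathbf b)\le f(\mathbf b)+\|\mathbf b-\mathbf x\|^2$. By strong convexity, the unclipped update $\mathbf x'$ obeys

$$\begin{aligned}\|\mathbf x'-\mathbf b\|^2&\le\|\mathbf x-\mathbf b\|^2-\|\mathbf x'-\mathbf x\|^2+2\mu[f_{\mathbf x}(\mathbf b)-f_{\mathbf x}(\mathbf x')]\\&\le(1+2\mu)\|\mathbf x-\mathbf b\|^2+2\mu[f(\mathbf b)-f(\mathbf x)]+8\mu^2.\end{aligned}$$

Clipping does not increase the left side, and $\mathbb Ef=\ell$.

Each update moves $\mathbf x$ by at most $3\mu$. Within a round, $\mathbf x$ thus stays within $3\eta$ of $\mathbf x_k$, so $\ell(\mathbf x)$ and $\|\mathbf x-\mathbf b\|^2$ vary by at most $C\sqrt N\eta\le C\sqrt\eta$. Let $\mathbf z_k$ be the point reached before the dither. Summing over the round,

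$$\mathbb E\big[\|\mathbf z_k-\mathbf b\|^2\mid\mathbf y_k\big]\le(1+2\eta)\|\mathbf y_k-\mathbf b\|^2+2\eta\left[\ell(\mathbf b)-\ell(\mathbf x_k)+C\sqrt\eta\right].$$

Let $\beta$ be any law of finite entropy on $\mathcal D$. Couple $\mathbf b\sim\beta$ optimally with $\mathbf y_k$, independently of later draws, and apply Lemma 2. Since $\mathbb E\ell(\mathbf x_{k+1})\le\mathbb E\ell(\mathbf x_k)+C\sqrt\eta$, we obtain

$$W^2(\alpha_{k+1},\beta)\le(1+2\eta)W^2(\alpha_k,\beta)+2\eta\left[\mathcal F(\beta)-F_{k+1}+C\sqrt\eta\right].$$

Iterate this $I:=\lceil1/\eta\rceil$ times, dividing the $i$th inequality by $(1+2\eta)^i$. The weights $2\eta(1+2\eta)^{-i}$ sum to at least $2/3$. Therefore

$$\min_{1\le i\le I}F_{k+i}\le\mathcal F(\beta)+\tfrac32W^2(\alpha_k,\beta)+C\sqrt\eta.\tag{11}$$

*Step 2: Moving $\alpha_k$ inside $\mathcal D$.* Let $\delta:=\sqrt\sigma\le1/2$. Define a map $\Psi$ that keeps the phase of each coordinate and replaces its modulus $r$ by

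$$(1-\delta)r\quad(r\le1),\qquad\qquad1-\delta e^{-(1-\delta)(r-1)/\delta}\quad(r>1).$$

This is a $C^1$ diffeomorphism onto the interior of $\mathcal D$, and $\|\Psi\mathbf y-\Pi\mathbf y\|_\infty\le\delta$. In each coordinate, minus the logarithm of its Jacobian is at most $4\delta+2(r-1)_+/\delta$. For the $n$th coordinate of $\mathbf y_k$, we have $(r-1)_+\le\sigma|\xi_n|$.

The law $\beta_0$ of $\Psi\mathbf y_k$ therefore satisfies

$$\Big|\int\ell\,d\beta_0-\mathbb E\ell(\mathbf x_k)\Big|\le4\delta,\quad\operatorname{Ent}(\beta_0)\le\operatorname{Ent}(\alpha_k)+7N\delta,\quad W^2(\alpha_k,\beta_0)\le6N\sigma.$$

In particular,

$$\mathcal F(\beta_0)+3W^2(\alpha_k,\beta_0)\le F_k+C\eta^{1/4}.\tag{12}$$

*Step 3: Descent.* Suppose $\mathbb E\ell(\mathbf x_k)\ge2\epsilon$. For small $c_0$ we have $4\delta\le\epsilon$, so Lemma 3 applies to $\beta_0$. Insert the resulting $\beta$ into (11). By (12) and $W^2(\alpha_k,\beta)\le2W^2(\alpha_k,\beta_0)+2W^2(\beta_0,\beta)$,

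$$\min_{1\le i\le I}F_{k+i}\le F_k-\zeta+C\eta^{1/4}\le F_k-\zeta/2.$$

The last inequality holds for a small absolute $c_0$, because $\zeta$ is a constant multiple of $\epsilon^6/N^3$. Fix such a $c_0$.

*Step 4: Counting.* The density of $\alpha_k$ is at most $(2\pi\sigma^2)^{-N}$, and each coordinate has second moment at most 2. Hence

$$-N\log(2\pi e)\le\operatorname{Ent}(\alpha_k)\le N\log(1/\sigma^2).$$

With our parameters, this gives $|F_k|\le C$. Step 3 can thus be repeated at most $C/\zeta$ times in succession. So some $k\le CI/\zeta\le C_0N^{15}\epsilon^{-30}$ has $\mathbb E\ell(\mathbf x_k)<2\epsilon$, which proves the first bound.

For the second, (3) gives $|u-u'|\le2\|\boldsymbol\Delta_e\|_\nu$ and $1-|u|\le4\|\boldsymbol\Delta_e\|_\nu$ on $\mathcal D$. Summing along paths from bus 1 yields $\min_\psi\|\mathbf x-e^{j\psi}\mathbf v\|_\infty\le6M\ell(\mathbf x)$. ∎
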